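# Count-Min: How Well Can a Sketch Predict the Error of a Wider One?

Claude

*Autonomous unpublished manuscript*

## Abstract

The counters of a Count-Min sketch reveal the distribution of its own errors, and convolution then gives the errors of narrower sketches. A practitioner whose sketch is too inaccurate needs the opposite prediction. What would the error distribution be if the sketch were wider?

We determine the minimax accuracy of this prediction in Kolmogorov distance, with no distributional assumption on the counts. From a sketch of width $k$ and any fixed depth, the error distribution at width $2k$ can be predicted to accuracy $\Theta(\log\log k/(\log k)^{3/2})$. If counts may be negative, the rate is $\Theta((\log k)^{-1/2})$. With the random signs of the Count sketch, accuracy $k^{-1/4+o(1)}$ is attainable. We also give the dependence on the target width, and show that one row supports consistent prediction up to width $o(k\log k)$.

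The logarithmic rates have a single cause. Widening a sketch takes a root of a characteristic function, and the counters need not reveal which branch of the root is correct. Non-negative counts allow the branch to be continued analytically across unobserved frequencies, but only over a limited distance.

## 1 Introduction

The Count-Min sketch [3] comes with an error guarantee that is often far from its actual performance. Ting [17] showed that tight error bounds can be read from the sketch itself, since almost all counters are draws from the error distribution. He also proposed tuning the sketch parameters from a single pilot sketch. Errors are approximately compound Poisson, so the error distribution of a narrower row is a convolution power of the observed one. To reach wider rows, he suggested downsampling the underlying data.

This paper asks whether the pilot alone is enough. It has width $k$, the data is gone, and we want the error distribution at width $tk$. Accuracy is measured in Kolmogorov distance, which controls the coverage of confidence intervals. For fixed $t\ge2$, the best worst-case accuracies are as follows.

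| Sketch | Counts | Accuracy |
|---|---|---|
| Count-Min | non-negative | $\Theta\big(\sqrt t\,\log\log k/(\log k)^{3/2}\big)$ |
| Count-Min | either sign | $\Theta\big(\sqrt{t/\log k}\big)$ |
| Count sketch | either sign | $k^{-1/(2t)+o(1)}$ |

The first line is our main result. All the upper bounds, and the first two lower bounds, hold for pilots of any fixed depth. The last lower bound is for a pilot with one row.

The hard inputs mix a great many items of count 1 with items whose counts are multiples of a block size $D$. The small items add a nearly constant offset to every counter. The pilot reveals this offset modulo $D$, but a change of exactly $D$ can be disguised by adjusting the large items. At twice the width that change becomes $D/2$, and the two error distributions concentrate near disjoint lattices. The main work is to show that no input, however many scales it has, is worse than this by more than a constant factor.

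Sections 2 and 3 give the model and existing work. Section 4 states the results and the predictor. Sections 5 and 6 prove the upper and lower bounds, and Section 7 returns to parameter tuning.

## 2 Count-Min

Following [17], we call the array of counters underlying Count-Min the *Count+ summary*. It has $r$ independent rows of $k$ counters. In each row, item $x$ adds its count $n_x$ to a uniformly random counter, independently of the other items. The *Count summary* [2] adds $\sigma_xn_x$ instead, where the signs $\sigma_x$ are uniform and independent over items and rows. For Count+ we set $\sigma_x=1$.

The count vector $\mathbf n$ is deterministic. It is *admissible* if it has integer entries and $\|\mathbf n\|_1\le N=k^\gamma$, where $\gamma\ge7$ is fixed. Counters therefore have $O(\log k)$ bits.

We write $L=\log k$. The positive constants $c,C$ depend only on $r$ and $\gamma$ and may change from line to line. The width $k$ is always sufficiently large in terms of $r$ and $\gamma$.

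### 2.1 Error distributions

Let $F_{\mathbf n,K}$ be the c.d.f. of one counter in a row of width $K$. This is the error distribution for a query that is absent from the data. For any other query, the error distribution differs from it by at most $1/K$. Its characteristic function is
$$\prod_x\big(1-w_x(\xi)/K\big),\qquad w_x(\xi)=1-\mathbb E\,e^{i\xi\sigma_xn_x}.$$
We put $\Psi_{\mathbf n}=\sum_xw_x$. Since $|1-w_x|\le1$, we have $|w_x|^2\le2\operatorname{Re}w_x$.

### 2.2 The prediction problem

A predictor $\hat F$ sees only the counters of an $r\times k$ pilot. For an integer target width $K=tk$, the minimax risk is
$$R=\inf_{\hat F}\ \sup_{\mathbf n}\ \mathbb E\,\|\hat F-F_{\mathbf n,K}\|_\infty .$$
We write $R_+$ for Count+ with admissible $\mathbf n\ge0$, $R_\pm$ for Count+ with all admissible $\mathbf n$, and $R_{\rm sign}$ for the Count summary.

## 3 Existing work

**Empirical errors of sketches.** The compound Poisson description of the counters, and its use for tuning, are taken from Ting [17]. Lopes, Wang and Mahoney [10] extrapolate bootstrap errors to larger sketches in randomized matrix multiplication, where the error follows a square-root scaling law. Counter errors obey no such law in general. Minton and Price [12] used the non-negative Fourier transform of Count sketch errors to prove concentration bounds. The same property gives our upper bound for $R_{\rm sign}$.

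**Decompounding.** Recovering the jumps of a compound Poisson law was studied by Buchmann and Grübel [1]. Estimators based on a continuous logarithm of the empirical characteristic function appear in [6, 7], and Meister [11] treats convolution roots of densities. Duval [4] showed that estimating a jump density becomes impossible when the sampling interval grows polynomially. Duval and Kappus [5] obtain consistency for intervals up to a multiple of the logarithm of the sample size.

Our problem allows arbitrary intensities and jump laws, subject only to the bound $N$. The target is the law of the root, which can be estimated even when the jumps cannot. We know of no earlier minimax rate for this problem.

**Related phenomena.** The range $k\log k$ parallels the limit for predicting unseen species [14]. An inverse square root of a logarithm also occurs in Sapogov's stability bound for Cramér's theorem [16]. Our use of sums of sublevel sets follows Halász [9].

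## 4 Our methods

**Theorem 1.** For a pilot of any fixed depth $r$:

(a) $\displaystyle R_+\asymp\frac{\sqrt t\,\log L}{L^{3/2}}$, uniformly for $2\le t\le cL/(\log L)^3$.

(b) $R_\pm\asymp\sqrt{t/L}$, uniformly for $2\le t\le L$.

**Theorem 2.** Let $2\le t\le L$. Then $R_{\rm sign}\le CL^{2}k^{-1/(2t)}$. If $r=1$, then also $R_{\rm sign}\ge cL^{-5}k^{-1/(2t)}$.

**Theorem 3.** Let $r=1$ and $2\le t=t(k)\le\sqrt k$. Each of the three risks tends to zero if and only if $t=o(\log k)$.

One predictor attains all the upper bounds.

> **Algorithm 1: Minimum distance prediction**
>
> 1. Let $\hat\varphi(\xi)$ be the average of $e^{i\xi V_v}$ over the first $\lfloor k/2\rfloor$ counters $V_v$ of one row.
> 2. Choose an admissible $\hat{\mathbf n}$ minimizing $\sup_\xi|\hat\varphi-e^{-\Psi_{\hat{\mathbf n}}/k}|$. For $R_+$, require $\hat{\mathbf n}\ge0$.
> 3. Return the law with characteristic function $e^{-\Psi_{\hat{\mathbf n}}/K}$.

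The minimum exists because there are finitely many admissible vectors up to relabeling.

We will repeatedly use the bound
$$|e^{-a}-e^{-b}|\le\frac{|a-b|}{\max(1,\operatorname{Re}a)}\qquad(\operatorname{Re}a,\operatorname{Re}b\ge0),\tag{1}$$
which follows by integrating along the segment from $b$ to $a$. The next two lemmas are proved in the appendix.

**Lemma 4.** Let $F,G$ be laws on $\mathbb Z$ with first absolute moments at most $N$ and characteristic functions $\varphi_F,\varphi_G$. If $0<T\le\pi$ and $|\varphi_F-\varphi_G|\le\varepsilon$ on $[0,T]$, then
$$\|F-G\|_\infty\le C(\varepsilon L+1/N)+\frac CT\int_0^T|\varphi_F|.$$
The last term may be dropped when $T=\pi$.

**Lemma 5.** For $K\ge4$, the characteristic function of $F_{\mathbf n,K}$ is everywhere within $2/K$ of $e^{-\Psi_{\mathbf n}/K}$. For admissible $\mathbf n$, with probability at least $1-1/k$,
$$\sup_\xi|\hat\varphi-e^{-\Psi_{\mathbf n}/k}|\le C\sqrt{L/k}.$$

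Set $\psi_1=\Psi_{\mathbf n}/K$ and $\psi_2=\Psi_{\hat{\mathbf n}}/K$, and let $G_j$ have characteristic function $e^{-\psi_j}$. Algorithm 1 returns $G_2$. By the two lemmas, $\|G_1-F_{\mathbf n,K}\|_\infty\le CL/k$, and with probability at least $1-1/k$,
$$\sup_\xi|e^{-t\psi_1}-e^{-t\psi_2}|\le C\sqrt{L/k}\le e^{-L/3}.\tag{2}$$
It remains to deduce from (2) that $G_1$ and $G_2$ are close.

For the Count summary this is immediate. The $\psi_j$ are real, and $|a^{1/t}-b^{1/t}|\le|a-b|^{1/t}$ for $a,b\ge0$. Lemma 4 with $T=\pi$ then gives the upper bound in Theorem 2.

## 5 Stability of convolution roots

The following deterministic result gives the upper bounds in Theorems 1 and 3.

**Theorem 6.** For $j=1,2$, let $\nu_j$ be a finite measure on $\mathbb Z\setminus\{0\}$ with $\int|x|\,d\nu_j\le N$. Let $\psi_j(\xi)=\int(1-e^{i\xi x})\,d\nu_j$, and let $G_j$ have characteristic function $e^{-\psi_j}$. Suppose that $1\le t\le L$ and $\sup_\xi|e^{-t\psi_1}-e^{-t\psi_2}|\le e^{-L/3}$.

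(i) We have $\|G_1-G_2\|_\infty\le C\sqrt{t/L}$.

(ii) If both measures are supported on the positive integers and $t\le cL/(\log L)^3$, then $\|G_1-G_2\|_\infty\le C\sqrt t\,(\log L)/L^{3/2}$.

### 5.1 Visible frequencies and branches

Put
$$u_j=\operatorname{Re}\psi_j,\qquad z=t(\psi_1-\psi_2),\qquad\rho=\sqrt{L/(12t)},\qquad\eta=2e^{-L/4}.$$
Call $\xi\in\mathbb R$ *visible* if $\min(u_1,u_2)\le\rho^2$ at $\xi$. At such a point one of $e^{\pm z}$ is within $e^{-L/4}$ of 1. Hence there is a unique integer $J(\xi)$, the *branch*, with
$$|z(\xi)-2\pi iJ(\xi)|\le\eta.\tag{3}$$
We have $J(0)=0$. Wherever $J=0$, inequality (1) gives $|e^{-\psi_1}-e^{-\psi_2}|\le\eta$.

Let $\nu=\nu_1+\nu_2$ and
$$d(\xi)=\sqrt{u_1(\xi)+u_2(\xi)}=2^{-1/2}\,\|1-e^{i\xi\,\cdot}\|_{L^2(\nu)}.$$
This function is continuous, even and subadditive. Its sublevel sets $B_a=\{\xi:d(\xi)\le a\}$ therefore satisfy $B_a+B_b\subset B_{a+b}$. Every point of $B_\rho$ is visible.

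Let $g=e^{-d^2/2}$. By (3), $|u_1-u_2|\le1$ at visible points. Treating visible and invisible points separately gives
$$|e^{-\psi_j}|\le2g+e^{-\rho^2}\quad\text{on }\mathbb R.\tag{4}$$

The function $g$ is the characteristic function of a symmetric compound Poisson variable $Z$. With the Poisson kernel $P_s(y)=s/(\pi(s^2+y^2))$, define
$$q(s)=\int P_s\,g=\mathbb E\,e^{-s|Z|},\qquad \operatorname{dens}(a,s)=\frac{|B_a\cap[-s,s]|}{s}.$$
The function $q$ is continuous and non-increasing, and $q(0+)=1$. Since $P_s\ge1/(2\pi s)$ on $[-s,s]$,
$$\int_{-s}^sg\le2\pi s\,q(s).\tag{5}$$

**Lemma 7.** There is an absolute constant $C_0\ge1$ with the following properties.

(i) If $\max_{[0,s]}d\ge b>0$, then
$$q(s)\le C_0\Big(\frac{\operatorname{dens}(b,2s)}b+e^{-b^2/2}\Big)\le\frac{3C_0}b.$$

(ii) If $s\le s'$ and $q(s')\ge\frac78q(s)$, then every point of $[-s',s']$ is within $34s$ of $B_a$, where $a=\sqrt{2\log(4/q(s))}$.

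*Proof.* The triangle function $(1-|y|/s)_+$ has a non-negative Fourier transform. Its integral against $g(\xi+\cdot)$ is therefore largest at $\xi=0$. It follows that every interval $I$ of length $s$ satisfies
$$\int_Ig\le2\int_{-s}^sg\le4\pi s\,q(s).\tag{6}$$
Summing the first inequality against $P_s$ gives $q(s)\le(C/s)\int_{-s}^sg$.

(i) Let $0<a\le b$. For each integer $0\le l\le(b-a)/(3a)$, choose $\xi_l\in[0,s]$ with $d(\xi_l)=3al$. There are at least $b/(4a)$ such integers. On $\xi_l+(B_a\cap[-s,s])$, the value of $d$ is within $a$ of $3al$. These translates are thus disjoint subsets of $B_b\cap[-2s,2s]$, and
$$\operatorname{dens}(a,s)\le(8a/b)\operatorname{dens}(b,2s).$$
Insert this, and the bound $\operatorname{dens}\le2$ for $a>b$, into
$$\frac1s\int_{-s}^sg=\int_0^\infty ae^{-a^2/2}\operatorname{dens}(a,s)\,da.$$

(ii) Let $|\xi|\le s'-s$. Since $1-\cos y\le4(1-e^{-|y|})$,
$$\int P_s(y)g(\xi+y)\,dy=\mathbb E\big[\cos(\xi Z)e^{-s|Z|}\big]\ge q(s)-4\big(q(s)-q(s+|\xi|)\big)\ge\frac{q(s)}2.$$
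By (6), the range $|y|>33s$ contributes at most $8q(s)\sum_{l\ge33}l^{-2}\le q(s)/4$. Hence $g(\xi+y)\ge q(s)/4$ for some $|y|\le33s$, which means $\xi+y\in B_a$. Every point of $[-s',s']$ is within $s$ of such a $\xi$. ∎

*Proof of Theorem 6(i).* Let $T$ be the first point of $(0,\pi]$ at which $d=\rho$, or $T=\pi$ if there is none. All of $[0,T]$ is visible, so $J=0$ there by continuity of $z$. Apply Lemma 4 with $\varepsilon=\eta$. If $T<\pi$, then (4), (5) and Lemma 7(i) bound its last term by $C(q(T)+e^{-\rho^2})\le C/\rho$. ∎

### 5.2 Crossing invisible frequencies

Assume now that all jumps are positive. Then $z$ extends analytically to the upper half-plane and is continuous up to the real line. This lets us carry the branch across gaps in the visible set.

For $b\le\rho$, let $\mathcal P(s,b)$ be the statement that any two points of $B_b$ at distance at most $s$ have the same branch. Put
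$$p=C_1(\log L)/L,$$
where $C_1$ is a sufficiently large absolute constant.

**Lemma 8.** Let $0<a\le b\le\rho$. If $\mathcal P(s,b)$ holds, $q(s)\ge L^{-2}$ and $\operatorname{dens}(a,s)\ge p$, then $\mathcal P(100s,b-a)$ holds.

*Proof.* We first bound the growth of $z$. By Lemma 7(i), $d\le CL^2$ on $[0,s]$. Since $1-(\sin y)/y\ge\min(1,y^2)/7$,
$$A:=\int\min(1,s^2x^2)\,d\nu\le\frac7s\int_0^sd(\xi)^2\,d\xi\le CL^4.$$
Write $\Delta=\nu_1-\nu_2$, $\beta=t\int_{x\le1/s}x\,d\Delta$ and $W(\zeta)=(1+|\zeta|/s)^2$. For $\operatorname{Im}\zeta\ge0$, use Taylor's formula when $x\le1/s$ and $|1-e^{i\zeta x}|\le2$ otherwise. This gives
$$|z(\zeta)+i\beta\zeta|\le2tA\,W(\zeta).$$
The set $B_a\cap[-s,s]$ contains a point $\xi_0$ with $|\xi_0|\ge ps/2$. By $\mathcal P(s,b)$ its branch is zero, so $|z(\xi_0)|\le1$. Therefore $s|\beta|\le2(1+8tA)/p\le CL^6$, and $|z(\zeta)|\le CL^6W(\zeta)$.

This bound can be moved to any $\xi\in B_\rho$ through the identity
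$$z(\xi+\zeta)-z(\xi)-z(\zeta)=-t\int(1-e^{i\xi x})(1-e^{i\zeta x})\,d\Delta.$$
By Cauchy–Schwarz, the right side is at most $Ct\rho\sqrt{A\,W(\zeta)}$ in modulus. Since $|1-i\zeta/s|^2\ge W(\zeta)/2$, the function
$$f(\zeta)=\frac{z(\xi+\zeta)-2\pi iJ(\xi)}{(1-i\zeta/s)^2}$$
is analytic and bounded by $L^7$ in the upper half-plane.

Now let $\xi\in B_{b-a}$. For $y\in B_a\cap[-s,s]$, the point $\xi+y$ lies in $B_b$ and has the same branch as $\xi$. Hence $|f(y)|\le\eta$ on a subset of $[-s,s]$ of measure at least $ps$.

A bounded analytic function that is continuous up to the real line satisfies [8, Ch. II]
$$\log|f(x+is)|\le\int P_s(x-y)\log|f(y)|\,dy.$$
For $|x|\le100s$ and $|y|\le s$, the kernel is at least $10^{-5}/s$. Thus, for $C_1$ large enough,
$$\log|f(x+is)|\le7\log L+10^{-5}p\log\eta\le-\log L.$$
It follows that $|z(\xi+x+is)-2\pi iJ(\xi)|<1$ whenever $|x|\le100s$.

If $\xi,\xi'\in B_{b-a}$ are within $100s$ of each other, then $z(\xi'+is)$ is within 1 of both $2\pi iJ(\xi)$ and $2\pi iJ(\xi')$. The two branches are equal. ∎

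### 5.3 Passing through all scales

Each use of Lemma 8 lowers the level $b$, so we cannot afford one at every scale. We use it once each time $q$ falls by a constant factor. Lemma 7(ii) covers the scales in between.

*Proof of Theorem 6(ii).* Set
$$q_*=64C_0p/\rho,\qquad a'=\sqrt{2\log(4C_0L^2)}.$$
Then $L^{-2}\le q_*<1/2$. Since $z$ is Lipschitz on $\mathbb R$, there is an $s_0\in(0,\pi)$ with $\mathcal P(s_0,\rho)$ and $q(s_0)\ge1/2$.

Write $q_l=q(s_l)$. As long as $s_l<\pi$ and $q_l>q_*$, let $s_{l+1}$ be the largest $s\le\pi$ with $q(s)\ge\frac78q_l$. Either $s_{l+1}=\pi$ or $q_{l+1}=\frac78q_l$. The process therefore stops at an index $I\le C\log L$, and $\sum_{l<I}1/q_l\le8/q_*$.

For $l<I$ define
$$a_l=2C_0p/q_l+a',\qquad b_0=\rho,\qquad b_{l+1}=b_l-a_l-a'.$$
The total loss of level is
$$b_0-b_I\le16C_0p/q_*+2Ia'\le\rho/4+C(\log L)^{3/2}\le\rho/2,$$
where the last step uses $t\le cL/(\log L)^3$. In particular $a_l\le b_l$.

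We prove $\mathcal P(s_l,b_l)$ by induction. Suppose it holds for some $l<I$.

First, $\operatorname{dens}(a_l,s_l)\ge p$. This is clear if $d<a_l$ on $[0,s_l/2]$. Otherwise it follows from Lemma 7(i), which gives
$$q_l\le q(s_l/2)\le C_0\operatorname{dens}(a_l,s_l)/a_l+q_l/4.$$
Lemma 8 now yields $\mathcal P(100s_l,b_l-a_l)$.

Next, take $\xi,\xi'\in B_{b_{l+1}}$ with $|\xi-\xi'|\le s_{l+1}$. Divide the segment from 0 to $\xi'-\xi$ into steps of length at most $s_l$. By Lemma 7(ii), each division point can be moved into $B_{a'}$ by a distance of at most $34s_l$. Translate the moved points by $\xi$. Together with $\xi$ and $\xi'$, they form a chain in $B_{b_l-a_l}$ with steps of at most $69s_l$. The branch is constant along this chain, which proves $\mathcal P(s_{l+1},b_{l+1})$.

Put $T=s_I$. We have shown that $J=0$ on $B_{\rho/2}\cap[0,T]$. At the other points of $[0,T]$, (4) gives $|e^{-\psi_j}|\le3e^{-\rho^2/8}\le L^{-4}$. So Lemma 4 applies with $\varepsilon=2L^{-4}$.

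If $T<\pi$, then $q(T)\le q_*$, and (4) and (5) bound the last term of Lemma 4 by $C(q_*+e^{-\rho^2})$. In either case,
$$\|G_1-G_2\|_\infty\le Cq_*\le C\sqrt t\,(\log L)/L^{3/2}.\qquad∎$$

## 6 Tight lower bounds

We use the standard two-prior argument. Suppose that two random count vectors give pilots within total variation distance $1/2$. Suppose also that each lies, with probability at least $0.9$, in a set of admissible vectors, and that target distributions from the two sets are always at least $\delta$ apart. Then $R\ge c\delta$. Indeed, after conditioning on these sets the pilots are within distance $0.7$, while a prediction with error below $\delta/2$ identifies the prior.

### 6.1 Hiding a shift

**Lemma 9.** Let $\kappa=(r+1)(2r+1)$ and $L^{-2}\le\omega\le1$. Suppose $H(\xi)=\sum_{l\in\mathbb Z}h_le^{il\xi}$ has real coefficients and
$$h_0=1,\qquad\sum_l|l\,h_l|\le L/\omega^2,\qquad|H|\le k^{-\kappa}\ \text{ on }[-\omega,\omega].$$
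Then $R_\pm\ge c\,\omega\sqrt{t/L}$ for $2\le t\le L$. If $h_l=0$ for all $l<0$, the same bound holds for $R_+$.

*Proof.* For $l\ne0$, let $\alpha_0(l)$ and $\alpha_1(l)$ be the positive and negative parts of $h_l/l$. With $\chi_j(\xi)=\sum_l\alpha_j(l)(e^{il\xi}-1)$, we have
$$i\xi+\chi_0(\xi)-\chi_1(\xi)=i\int_0^\xi H.\tag{7}$$
Thus, at low frequencies, exchanging $\alpha_0$ for $\alpha_1$ imitates a shift by one.

Put $\lambda=3\kappa r^2L/\omega^2$, $D=k^3$ and $\Lambda=k^5$. Prior $j\in\{0,1\}$ consists of three independent groups of items.

- *Small items* have count 1. There are $k(\Lambda+D)$ of them if $j=0$, and $k\Lambda$ if $j=1$.
- *Base items* have count $D$. Their number $M$ has $\Pr(M=m)\propto\Pr(\mathrm{Poisson}(k\lambda)=m)^r$.
- *Correction items* have counts $Dl$. For each $l$ there are $\mathrm{Poisson}(k\alpha_j(l))$ of them, independently.

Write the pilot as $S_j+D(U+X_j)$, with one array for each group. Let $\mathbf 1$ be the all-ones array.

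**Step 1: the small items act as a shift.** Rows of $S_j$ are independent multinomials. Let $x$ be a possible row of $S_1$. The probability of $x+D$ under $S_0$, divided by that of $x$ under $S_1$, is
$$\frac{\prod_{l=1}^{kD}(\Lambda+l/k)}{\prod_{l=1}^D\prod_{v=1}^k(x_v+l)}\ \ge\ \prod_{l=1}^D\Big(\frac{\Lambda+l-1}{\Lambda+l}\Big)^k\ \ge\ 1-\frac{kD}\Lambda,$$
by the AM–GM inequality. So $S_0$ and $S_1+D\mathbf 1$ are within total variation distance $r/k$. It suffices to compare $\mathbf 1+U+X_0$ with $U+X_1$.

**Step 2: making the base counters independent.** Let $\Pi$ be an array of independent $\mathrm{Poisson}(\lambda)$ variables. By the choice of $M$, the array $U$ has the law of $\Pi$ conditioned on all row sums being equal. This event has probability at least $(c/\sqrt{k\lambda})^r\ge k^{-r}$.

The arrays $\mathbf 1$ and $X_j$ always have equal row sums. The conditioning therefore restricts the laws of $\mathbf 1+\Pi+X_0$ and $\Pi+X_1$ to the same set, with the same normalization. Hence
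$$d_{TV}(\mathbf 1+U+X_0,\ U+X_1)\le k^r\,d_{TV}(\mathbf 1+\Pi+X_0,\ \Pi+X_1).\tag{8}$$

**Step 3: fractional shifts.** Let $\pi_0$ be the $\mathrm{Poisson}(\lambda)$ law and let $\pi_1$ be its shift by one. For $0<\theta<1$, let $\pi_\theta(x)\propto\lambda^{x-\theta}/\Gamma(x-\theta+1)$ on the integers $x\ge1$. The recursion $(x-\theta)\pi_\theta(x)=\lambda\pi_\theta(x-1)$, valid for $x\ge2$, shows that the mean is at most $\lambda+2$.

The series for the incomplete gamma function [13, §§8.2, 8.7] gives, for $|\arg y|<\pi$,
$$\sum_{x\ge1}\frac{y^{x-\theta}}{\Gamma(x-\theta+1)}=e^y-\frac1{\Gamma(1-\theta)}\int_0^\infty(y+v)^{-\theta}e^{-v}\,dv.$$
Take $y=\lambda e^{i\xi}$. Since $|y+v|\ge|\lambda-v|$, the last term is at most $(1+2/(1-\theta))/\Gamma(1-\theta)\le4$ in modulus. So, uniformly in $0\le\theta\le1$ and $|\xi|<\pi$, the characteristic function of $\pi_\theta$ is
$$e^{i\theta\xi}\,e^{\lambda(e^{i\xi}-1)}+O(e^{-\lambda}).\tag{9}$$

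**Step 4: exchanging the corrections.** A *cell* is a choice of one counter in each row. Let $\varepsilon=k^{1-r}$, so that each counter lies in $1/\varepsilon$ cells. By Poisson thinning, $X_j$ is formed by drawing one independent variable for each cell, with characteristic function $e^{\varepsilon\chi_j}$, and adding it to all $r$ counters of that cell.

For a set $\mathcal C$ of cells, form a hybrid array as follows. Cells in $\mathcal C$ use $\chi_0$ and the others use $\chi_1$. Each counter also receives an independent draw from $\pi_\theta$, where $\theta$ is $\varepsilon$ times the number of cells of $\mathcal C$ containing it. The empty set gives $\Pi+X_1$, and the set of all cells gives $\mathbf 1+\Pi+X_0$.

Adding one cell to $\mathcal C$ changes only one independent $\mathbb Z^r$-valued summand. It consists of that cell's variable and the $\pi_\theta$ draws at its counters. Let $\bar\xi=\xi_1+\dots+\xi_r$. By (9), the characteristic function of this summand changes on $(-\pi,\pi)^r$ by at most
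$$\prod_{a=1}^re^{-\lambda(1-\cos\xi_a)}\ \Big|e^{\varepsilon(i\bar\xi+\chi_0(\bar\xi))}-e^{\varepsilon\chi_1(\bar\xi)}\Big|+Ce^{-\lambda}.$$
If all $|\xi_a|\le\omega/r$, the difference in absolute value is at most $k^{-\kappa}$, by (7) and (1). Otherwise the product is at most $k^{-\kappa}$, by the choice of $\lambda$. Each point mass therefore changes by at most $Ck^{-\kappa}$.

Every coordinate of the summand has absolute mean at most $C\lambda$. Apply the pointwise bound inside the box $[-k^{2r+1},k^{2r+1}]^r$ and Markov's inequality outside it. The change in total variation is at most $C\lambda k^{-2r-1}$. Summing over the $k^r$ cells and using (8) and Step 1, the two pilots are within distance $C\lambda/k=o(1)$.

**Step 5: the targets are separated.** We have $\sum_ll^2\alpha_j(l)\le\lambda$, and $\Pr(M>2k\lambda)\le k^re^{-ck\lambda}$. By Markov's inequality, with probability at least $0.9$ the base and correction items satisfy $\sum(n_x/D)^2\le22k\lambda$. Such a vector is admissible.

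At width $K$, a counter then equals $DY+Y'$. Here $Y$ is integer-valued with variance at most $22\lambda/t$, so it has an atom of mass at least $c\sqrt{t/\lambda}$. The binomial variable $Y'$ has mean $(\Lambda+D)/t$ under prior 0 and $\Lambda/t$ under prior 1. By Chebyshev's inequality, it deviates from its mean by $D/(2t)$ or more with probability at most $8t/k$.

Consider the open intervals of radius $D/(2t)$ centered at the points of $\Lambda/t+D\mathbb Z$. Under prior 1, one of them has mass at least $c\sqrt{t/\lambda}-8t/k$. Under prior 0, each has mass at most $8t/k$, because $t\ge2$. The targets are thus at least $c\sqrt{t/\lambda}\ge c\,\omega\sqrt{t/L}$ apart, and the two-prior argument applies.

If $h_l=0$ for $l<0$, all counts in both priors are positive. ∎

### 6.2 Choosing the corrections

*Lower bound in Theorem 1(b).* Let $H$ be a fixed smooth, real, even, $2\pi$-periodic function with mean 1 that vanishes on $[-1,1]$. Apply Lemma 9 with $\omega=1$. ∎

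For non-negative counts, $H$ must extend analytically to the unit disc, so it cannot vanish on an arc. It can still be small enough on an arc whose length has the order of the threshold $p$ in Lemma 8.

*Lower bound in Theorem 1(a).* Let $m=\lceil\kappa L\rceil$, $a=(\log L)/m$ and $\omega=a/e$. Put
$$Q(v)=\frac{1-v}{1-(1-a)v},\qquad H(\xi)=(1-v)^4Q(v)^m\quad\text{at }v=e^{i\xi}.$$
The coefficients of $H$ are real, $h_0=1$, and $h_l=0$ for $l<0$. On the unit circle,
$$|1-(1-a)v|^2=a^2+(1-a)|1-v|^2.$$
For $|\xi|\le\omega$ this gives $|Q|\le1/e$, and hence $|H|\le k^{-\kappa}$.

On the whole circle, the same identity gives $|Q|^l\le(1-a)^{-m/2}\le e^{am}=L$ for $0\le l\le m$. It also gives
$$|Q'|\le\frac{2a}{|1-v|^2},\qquad|Q''|\le\frac{4a}{|1-v|^3}.$$
The factor $(1-v)^4$ absorbs these denominators, so $|H''|\le CL(1+am)^2\le CL(\log L)^2$. By Cauchy–Schwarz and Parseval's identity,
$$\sum_l|l\,h_l|\le CL(\log L)^2\le L/\omega^2.$$
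Lemma 9 applies with $\omega\asymp(\log L)/L$. ∎

This completes the proof of Theorem 1. The lower bounds in Theorems 2 and 3 are given in the appendix.

## 7 Tuning sketch parameters

Consider a proposed sketch of width $K$ and depth $r'$. Let the count estimator be non-decreasing in each of the $r'$ queried counters and have the translation property of [17]: adding a constant to all counters adds it to the estimate. The minimum, the mean and every quantile are examples.

The errors in different rows are independent. With all but one fixed, the event that the estimation error is at most a given value is a half-line in the remaining one. Replacing the rows one at a time shows that the error c.d.f. computed from $\hat F$ is within $r'(\|\hat F-F_{\mathbf n,K}\|_\infty+1/K)$ of the truth.

For fixed $r'$ and $K=o(k\log k)$, the pilot therefore predicts the coverage of all confidence intervals obtained by adding fixed offsets to such an estimate, with vanishing error on every admissible input. Taking $r'=1$ shows that our lower bounds also limit the prediction of coverage.

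## 8 Discussion

Ting [17] argued that, with likelihood based estimators, there is little reason to prefer the Count summary to Count+ for pointwise queries. Theorems 1 and 2 identify a task for which random signs matter greatly. To predict the effect of doubling the width to accuracy $\varepsilon$, a Count pilot needs width at most $\varepsilon^{-4+o(1)}$. A Count+ pilot needs width $\exp(\varepsilon^{-2/3+o(1)})$, even with non-negative counts.

These are worst-case statements about coverage under fully random hashing. Interval lengths, or coverage on data without lattice structure, may be easier to predict.

Three questions remain open. Algorithm 1 is an exhaustive search, and we have not given a fast implementation. For $t$ between $cL/(\log L)^3$ and $L$, we have not determined the exact order of $R_+$. The lower bounds in Theorems 2 and 3 are proved only for one row, which is the pilot used for tuning in [17].

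## 9 Conclusion

A Count-Min sketch contains enough information to predict the errors of sketches almost $\log k$ times wider. The worst-case accuracy is nevertheless only logarithmic, even for a doubling of the width. We determined its exact order, $\log\log k/(\log k)^{3/2}$, and traced it to an ambiguity of phase that random signs remove.

## Appendix A: Proofs

**Lemma 4.** Since $|\varphi_F-\varphi_G|\le2N|\xi|$, splitting the integral at $N^{-2}$ gives
$$E:=\int_0^T\frac{|\varphi_F-\varphi_G|}{\xi}\,d\xi\le C(\varepsilon L+1/N).$$
The smoothing inequality [15, Ch. V, Theorem 1] bounds $\|F-G\|_\infty$ by $CE$ plus a constant times the largest $F$-mass of an interval of length $1/T$. Esseen's concentration inequality [15, Ch. III, Lemma 3] bounds that mass by $(C/T)\int_0^T|\varphi_F|$.

For $T=\pi$, the values of $F-G$ on $\mathbb Z$ are the Fourier coefficients of $(\varphi_F-\varphi_G)/(1-e^{i\xi})$. They are therefore at most $E/2$ in modulus. ∎

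**Lemma 5.** Put $a=\Psi_{\mathbf n}/K$ and $b=-\sum_x\log(1-w_x/K)$. Both have non-negative real part, and
$$|a-b|\le\sum_x|w_x|^2/K^2\le2\operatorname{Re}a/K.$$
The first claim follows from (1).

For the second, fix $\xi$ and $v\le k/2$, and put $k_v=k-v+1$. Condition on the items and signs in the first $v-1$ counters. Each remaining item enters counter $v$ independently with probability $1/k_v$. By the first claim, the conditional mean of $e^{i\xi V_v}$ is within $4/k$ of $e^{-b_v}$, where $b_v=\sum_xI_xw_x/k_v$ and $I_x$ indicates that $x$ remains.

Unconditionally, the $I_x$ are independent with mean $k_v/k$. So $b_v$ has mean $a=\Psi_{\mathbf n}/k$, and $\sum_x|w_x/k_v|^2\le8\operatorname{Re}a/k$. By Hoeffding's inequality, $|b_v-a|\le C\sqrt{L\operatorname{Re}a/k}$ except with probability $k^{-\gamma-4}$. Then (1) gives $|e^{-b_v}-e^{-a}|\le C\sqrt{L/k}$.

By Azuma's inequality, $\hat\varphi(\xi)$ is within $C\sqrt{L/k}$ of the average of the conditional means, except with the same probability. Take a union bound over $v$ and over a grid of spacing $1/(kN)$ in one period. Both functions in the claim are $N$-Lipschitz, so the bound extends to all $\xi$. ∎

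**Poisson priors.** The two remaining lower bounds have $r=1$ and use the following construction. Given a finite measure $\nu$ on the positive integers, take $\mathrm{Poisson}(k\nu(l))$ items of count $l$, independently for each $l$. The $k$ counters are then i.i.d. with characteristic function $e^{-\psi}$, where $\psi=\sum_l\nu(l)(1-\mathbb Ee^{i\xi\sigma l})$.

The variable $\Psi_{\mathbf n}/K$ has mean $\psi/t$ and variance at most $2\operatorname{Re}(\psi/t)/K$. By (1),
$$\mathbb E\,|e^{-\Psi_{\mathbf n}/K}-e^{-\psi/t}|\le\sqrt{2/K}.$$
Average over $\xi$ and use Lemma 5 and Markov's inequality. With probability at least $0.95$, the atom of $F_{\mathbf n,K}$ at zero is within $C/\sqrt K$ of the atom at zero of the law with characteristic function $e^{-\psi/t}$. Call the latter the *root atom*.

In both examples below, $\mathbf n$ is admissible with probability $1-o(1)$, by Markov's inequality. It therefore suffices to find indistinguishable pilots whose root atoms differ by much more than $K^{-1/2}$.

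**Lower bound in Theorem 2.** Let $m=\lceil L/2+7\log L\rceil$ and $y=(1-\cos\xi)/2$. Expand $y^m=\sum_{l=1}^mc_l(1-\cos l\xi)$, where $\sum_l|c_l|\le1$, and put $c_l=0$ for $l>m$. Take
$$\nu_0(l)=\tfrac m2\,1_{\{l=1\}}+|c_l|+l^{-4},\qquad\nu_1(l)=\nu_0(l)+c_l.$$
Then $\psi_0=my+u$ and $\psi_1=\psi_0+y^m$, where $0\le u\le5$, $|u'|\le Cm$ and $|u''|\le Cm^2$. We have
$$e^{-\psi_0}-e^{-\psi_1}=e^{-u}e^{-my}(1-e^{-y^m}).$$
Since $y^{m-2}e^{-my}\le e^{2-m}$ on $[0,1]$, this function and its first two derivatives in $\xi$ are at most $Cm^4e^{-m}$ in modulus.

Let $f_0,f_1$ be the two mass functions of a counter. The jumps with intensity $l^{-4}$ sum to any given integer $x$ with probability at least $c(1+|x|)^{-4}$. The sum of the other jumps of $\nu_0$ has mean zero and variance at most $2m^2$. Hence $f_0(x)\ge c(m+|x|)^{-4}$. By Parseval's identity,
$$\sum_x\frac{(f_0(x)-f_1(x))^2}{f_0(x)}\le Cm^{12}e^{-2m}=o(1/k).$$
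So the two pilots are within total variation distance $o(1)$. The root atoms differ by
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\psi_0/t}\big(1-e^{-y^m/t}\big)\,d\xi\ \ge\ \frac{c\,e^{-m/t}}{t\sqrt m}\ \ge\ cL^{-5}k^{-1/(2t)}.\qquad∎$$

**Theorem 3.** Sufficiency follows from (2) and Theorem 6(i), which apply to all three risks.

For necessity, let $\nu_0$ spread mass $2L$ uniformly over $\{1,\dots,k^2\}$. Let $\nu_1$ have an additional mass $t$ at 1. With probability $1-k^{-2}$, a counter contains an item from $\nu_0$. With or without signs, shifting that item's contribution by an integer $s$ changes its law by at most $C|s|/k^2$ in total variation. The laws of one counter therefore differ by at most $Ct/k^2$, and the pilots by at most $Ct/k=o(1)$.

The root atom is at least $e^{-2L/t}$ under $\nu_0$. Under $\nu_1$, the root has exactly one additional unit item with probability $1/e$, so its atom is at most $(1-1/e)e^{-2L/t}+k^{-2}$. The gap stays bounded away from zero along any subsequence on which $t/L$ does. This proves necessity for $R_+$ and $R_{\rm sign}$, and $R_\pm\ge R_+$. ∎
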